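# Are Experimental Prices Predictable? Near-Martingale Quotes by a Patient Market Maker Facing Linear Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A market maker who experiments departs from the quote that is best for the current round, and one might expect this to make price changes predictable. We show that in the linear model of Leach and Madhavan, with risk neutrality and no discounting, experimentation limits predictability. The mean squared forecast of the price change to the close, summed over all rounds, is at most κ times the variance of the closing quote. Here κ is the ratio of the highest to the lowest possible clearing price. The bound holds for every finite prior, horizon and noise level. Under passive learning the same sum is unbounded as the horizon and the noise grow. Within a smooth multiplicative class of demand curves, only the linear ones admit such a bound. With two possible slopes, we also find the largest experimental markup over all horizons in the limit of noisy order flow.

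## 1 Introduction

In the models of Glosten and Milgrom (1985) and Kyle (1985), transaction prices form a martingale because competition forces dealers to trade at conditional expectations. A monopolist dealer faces no such discipline. Leach and Madhavan (1990), hereafter LM, show that he may distort his quotes to learn from the order flow, in the tradition of Prescott (1972) and Grossman, Kihlstrom and Mirman (1977). LM measure the distortion against the myopic quote and suggest that it can bias the returns observed after an information event.

The myopic quote is not itself a martingale, however. A departure from it could create predictable returns or remove them. We ask which it does.

The closest work is in continuous time. Keller and Rady (1999) characterize infinite-horizon experimentation by a monopolist facing one of two linear demand curves. Moscarini and Smith (2001) study a decision maker who buys precision, including the drift of his experimentation level. Bolton and Harris (2000) and Keller and Rady (2020) show that, with an infinite horizon and no discounting, optimal actions minimize the shortfall from full-information payoff per unit of information. Keller and Rady (2020) point out that the linearity behind this ratio rule fails in discrete time. In optimal transport, Backhoff-Veraguas, Beiglböck, Huesmann and Källblad (2020) maximize the expected cumulative volatility of a martingale with given endpoint distributions, and note that the optimal volatility is itself a martingale. The price plays a similar role here, since it sets the speed at which beliefs move.

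Our main contribution is an inequality for LM's discrete-time, finite-horizon problem. When demand is linear with unknown slope and the market maker is risk neutral and does not discount, every optimal policy satisfies

$$\sum_{t=0}^{T}E\Big[\big(E_t[p_T]-p_t\big)^2\Big]\le\kappa\,\mathrm{Var}(p_T).$$

Thus a monopolist who cares only about profit quotes close to a martingale, however many rounds price discovery takes. For a passive learner with a long enough horizon, the left side is at least proportional to the variance of the noise. The proof uses a finite-horizon, discrete-time form of the ratio rule, whose total error is bounded independently of the horizon and the noise.

We also obtain limits for individual quotes when order flow is noisy. With LM's numerical parameters, the largest markup over all horizons tends to 1/24, exactly the amount needed to make the opening quote unbiased. Finally, we show that linear demand and active learning are each necessary for a uniform bound, within the class of demand curves we consider.

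Section 2 presents the model and the results. Section 3 gives three applications, and Section 4 concludes. Proofs are in the Appendix.

## 2 The Model

Trading takes place in rounds $t=0,\dots,T$. In round $t$ the market maker quotes $p_t\in I=[\underline p,\bar p]$, where $\underline p>0$, and observes the excess demand

$$z_t=\psi_0-\beta\,\psi(p_t)+\epsilon_t. \tag{1}$$

This is a case of LM's multiplicative specification. The constant $\psi_0>0$ is known. So is the function $\psi$, which is $C^2$ with $\psi>0$ and $\psi'>0$ on $I$. The disturbances are independent $N(0,\sigma^2)$ variables, independent of $\beta$. We measure noise by $s=\sigma/\psi_0$.

The clearing price $\theta$ solves $\beta\psi(\theta)=\psi_0$. It has a prior $\mu_0$ on a finite set $\Theta$ in the interior of $I$. Write $\ell=\min\Theta$, $h=\max\Theta$ and $\kappa=h/\ell$. Let $\mu_t$ and $E_t$ be the posterior and the expectation given the trading history before round $t$.

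Profit in a round is $(p_t-\theta)z_t$, as in LM's risk-neutral case. Its expectation is $-\psi_0L(p_t,\mu_t)$, where

$$L(p,\mu)=E_\mu\Big[(p-\theta)\Big(\frac{\psi(p)}{\psi(\theta)}-1\Big)\Big]\ge0. \tag{2}$$

A policy chooses quotes as measurable functions of the history. Its total loss is $J=E\sum_{t=0}^TL(p_t,\mu_t)$. Let $J_n^*(\mu)$ be the least total loss with $n$ rounds and prior $\mu$, and put $J^*=J^*_{T+1}(\mu_0)$. A policy is *optimal* if $J=J^*$. It is *passive* if every quote is myopic, that is, minimizes $L(\cdot,\mu_t)$. Both kinds close with a myopic quote, and our statements about general policies assume a myopic closing quote as well.

**Definition 1** *Let $M_t=E_t[p_T]$. The predictability of a policy is*

$$\Pi=\sum_{t=0}^TE\big[(M_t-p_t)^2\big].$$

Quotes form a martingale exactly when $\Pi=0$. The measure also controls every holding period $k$. Since $E_t[p_{t+k}]-p_t=(M_t-p_t)-E_t[M_{t+k}-p_{t+k}]$, the mean squared forecasts of $k$-round price changes sum to at most $4\Pi$.

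The *linear model* is the case $\psi(p)=p$. Put $m(\mu)=E_\mu[\theta]$ and $b(\mu)=E_\mu[1/\theta]$. In the linear model,

$$L(p,\mu)=b(\mu)p^2-2p+m(\mu). \tag{3}$$

The myopic quote is then the harmonic mean $H(\mu)=1/b(\mu)$, which is at most the arithmetic mean $m(\mu)$.

Throughout, $C$ denotes constants that depend only on $I$, $\psi$ and $\Theta$.

### 2.1 The Information Clock

A quote $p$ buys a signal with precision proportional to $\psi(p)^2$. We use the familiar device of representing all such signals as increments of one process. Let $\gamma=\beta/\psi_0$, let $W$ be an independent Brownian motion, and set

$$Y_a=\gamma a+sW_a,\qquad a\ge0.$$

Let $(\mathcal F_a)$ be the usual filtration of $Y$. The posterior given $\mathcal F_a$ is the martingale

$$\nu_a(\theta)\ \propto\ \mu_0(\theta)\exp\big\{(\gamma Y_a-\tfrac12\gamma^2a)/s^2\big\},\qquad\gamma=1/\psi(\theta). \tag{4}$$

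A *schedule* is a sequence $B_0=0$, $B_{j+1}=B_j+\psi(q_j)^2$, in which each $q_j\in I$ is $\mathcal F_{B_j}$-measurable.

**Lemma 1** *(i) Every policy can be realized as a schedule $(A_t,p_t)$ with $\mu_t=\nu_{A_t}$. For functions of $\theta$ and the trading history, $E_t$ coincides with $E[\,\cdot\mid\mathcal F_{A_t}]$.*

*(ii) Every schedule satisfies $E\sum_{j=0}^TL(q_j,\nu_{B_j})\ge J^*$.*

Proof: See Appendix.

The next lemma shows that $s^2$ is the natural time scale of price discovery.

**Lemma 2** *For every policy with $T\ge1$,*

$$E\|\mu_t-\mu_0\|_1\le C\sqrt t/s,\qquad E\,L(p_T,\mu_T)\le Cs^2/T,\qquad E(p_T-\theta)^2\le Cs^2/T.$$

Proof: See Appendix.

### 2.2 Predictability under Passive Learning

In the linear model a passive market maker quotes the harmonic mean. The gap between the two means closes as he learns, so his quotes drift upward.

**Theorem 1** *In the linear model, fix a nondegenerate prior and $c>0$. There is $c'>0$ such that the passive policy has $\Pi\ge c's^2$ whenever $T\ge cs^2$.*

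Proof: See Appendix.

### 2.3 Predictability under Active Learning

#### 2.3.1 The Cost of Precision

Fix a policy and any admissible $\psi$. Define

$$r_t(p)=\frac{L(p,\mu_t)-E_t[L(p_T,\mu_T)]}{\psi(p)^2},\qquad\lambda_t=\min_{p\in I}r_t(p),\qquad g_t=\psi(p_t)^2\big(r_t(p_t)-\lambda_t\big).$$

The ratio $r_t$ is the loss per unit of precision, net of the loss expected in the closing round. The gap $g_t\ge0$ is the amount by which the market maker overpays for the precision he buys in round $t$.

**Lemma 3** *Every policy satisfies*

$$E\sum_{t=0}^Tg_t\le\psi(\bar p)^2\lambda_0+(J-J^*).$$

Proof: See Appendix.

The proof compares the policy with a schedule that pursues the same terminal information but always minimizes the ratio. That schedule may finish early or run out of rounds. Using the closing loss as the benchmark handles both cases.

#### 2.3.2 The Martingale Inequality

In the linear model, the price that minimizes $r_t$ is exactly $M_t$. This leads to our main result.

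**Theorem 2** *In the linear model, for every prior, horizon and noise level, every policy satisfies*

$$\Pi\le\kappa\,\mathrm{Var}(p_T)+h\,(J-J^*). \tag{5}$$

*In particular, every optimal policy satisfies*

$$\Pi\le\kappa\,\mathrm{Var}(p_T)\le\kappa(h-\ell)^2/4. \tag{6}$$

*In the first inequality of (6), $\kappa$ cannot be replaced by any number smaller than $(\kappa-1)^2/(4\kappa)$.*

Proof: See Appendix.

The last statement shows that optimal quotes need not be an exact martingale, and that the constant has the right order for large $\kappa$.

For intuition, write the total loss as

$$J=(T+1)m(\mu_0)+E\Big[\theta^{-1}\sum_tp_t^2\Big]-2E\sum_tp_t.$$

The sum $\sum p_t^2$ is the total precision purchased. Given this total, the market maker wants $\sum p_t$ to be large, so he spreads his purchases evenly. He therefore changes his quote mainly in response to news, much as the consumer in Hall (1978) changes consumption.

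#### 2.3.3 Individual Quotes and the Horizon

Theorem 2 bounds a sum over rounds, so it leaves room for a few badly placed quotes. The opening quote, which is the one LM compute, needs a separate argument.

**Theorem 3** *In the linear model, fix $\Theta$ and consider any optimal policies.*

*(i) For a given prior and noise level, $E[p_T]$ is nondecreasing in $T$. It equals $H(\mu_0)$ at $T=0$ and tends to $m(\mu_0)$ as $T\to\infty$.*

*(ii) If $s\to\infty$ and $T/s^2\to\infty$, then $p_0-m(\mu_0)\to0$, uniformly over priors on $\Theta$.*

*(iii) Suppose $\Theta$ has two points. There is a function $\omega$, with $\omega(s)\to0$ as $s\to\infty$, such that*

$$|p_t-E_t[p_T]|\le\omega(s)\quad\text{almost surely}$$

*for every prior, horizon and round.*

Proof: See Appendix.

### 2.4 The Role of Linear Demand

We now return to general $\psi$. Call a sequence of problems *long and noisy* if $s\to\infty$ and $T/s^2\to\infty$.

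**Theorem 4** *(i) If $\psi$ is affine, then for each prior $\Pi$ is bounded over all horizons, noise levels and optimal policies. If $\psi$ is not affine, there is a two-point prior for which optimal policies have $\Pi\to\infty$ along every long and noisy sequence.*

*(ii) Fix a nondegenerate prior and a long and noisy sequence, and let $K\to\infty$ with $K/s^2\to0$. Under optimal policies, $K^{-1}\sum_{t<K}E[p_T-p_t]$ has a negative upper limit if $\psi''>0$ on $I$. It has a positive lower limit if $\psi''<0$ on $I$.*

*(iii) For every $\psi$ there is a two-point prior for which passive policies have $\Pi\to\infty$ along every long and noisy sequence.*

Proof: See Appendix.

In long and noisy markets, then, an experimenter's early quotes are too high on average when $\psi''>0$ and too low when $\psi''<0$. Linear demand is the boundary between these cases.

## 3 Applications of the Model

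### 3.1 Example 1: The Size of the Experimental Markup

LM compute two-round policies for the linear model with $\beta$ equally likely to be 20 or 30. Their largest markup over the myopic quote is 1.375 percent. They find that the markup fades at high noise levels, and they expect it to grow with the horizon.

Take $\psi_0=1000$ and the profit function above. The clearing price is $33\frac13$ or 50. The myopic quote is 40, and the expected clearing price is $41\frac23$.

By parts (i) and (iii) of Theorem 3, lengthening the horizon can lower the opening quote by at most $2\omega(s)$. LM's conjecture therefore holds up to an error that vanishes as the noise grows. The same two parts give

$$\lim_{\sigma\to\infty}\ \sup_T\ \frac{p_0}{H(\mu_0)}=E[\beta]\,E[1/\beta]=\frac{25}{24}.$$

So the markup does not fade with noise if enough rounds are available. At its limiting size of $4\frac16$ percent, it exactly cancels the bias of the myopic quote.

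### 3.2 Example 2: Trading on the Price Record

Consider a speculator too small to affect the order flow. In each round he buys or sells up to one unit at the quote, using only the public history, and he unwinds at $p_T$. His best expected profit is $\sum_tE|M_t-p_t|$.

Take the linear model with a nondegenerate prior, let $T=\lceil cs^2\rceil$, and let $s$ grow. Against a passive market maker the speculator earns at least $\Pi/h$, which is of order $T$ by Theorem 1. Against an optimal market maker, (6) and the Cauchy–Schwarz inequality limit him to $\sqrt{\kappa T\,\mathrm{Var}(p_T)}$.

Inequality (5) also covers slight discounting. A policy that is optimal for the discount factor $\delta\in(0,1]$ has $\delta^TJ\le J^*$, because losses are nonnegative. Quoting $m(\mu_0)$ throughout shows that $J^*\le(T+1)\mathrm{Var}(\theta)/\ell$. Hence

$$\frac{\Pi}{T+1}\le\frac{\kappa\,\mathrm{Var}(p_T)}{T+1}+\kappa\,(\delta^{-T}-1)\,\mathrm{Var}(\theta).$$

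Predictability per round is small when there are many rounds and little discounting over the whole session.

### 3.3 Example 3: Learning about Time Preference

In LM's first example, expected profit is $(p-v_0)(\psi_0-\beta p)$. Here $v_0>0$ is known and $\beta=\rho\psi_0/v_0$, where $\rho$ is the traders' unknown time preference parameter. The best full-information price is $\chi=v_0(1+1/\rho)/2$, which we assume lies inside $I$. Quoting $p$ instead costs

$$\beta(p-\chi)^2=\tfrac12\psi_0(1+\rho)\,\frac{(p-\chi)^2}{\chi}.$$

Reweight the prior in proportion to $1+\rho$. The objective becomes a multiple of the loss (3), with $\chi$ in place of $\theta$. The proof of (5) never uses the relation between $\theta$ and the drift $\gamma$ of the signal. Inequality (6) therefore holds under the reweighted measure, with $\ell$ and $h$ the extreme values of $\chi$. Optimal quotes are close to a martingale under a pricing kernel proportional to $1+\rho$, although the market maker is risk neutral.

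## 4 Conclusions

When the slope of a linear demand curve is unknown, the incentive to smooth the purchase of information brings a patient, risk-neutral monopolist's quotes close to a martingale. In long and noisy markets, his experimental markup offsets a bias that is present in the myopic quote. Unpredictable prices are therefore consistent with both monopoly and substantial experimentation.

Several questions remain. We have not proved Theorem 3(iii) for more than two states. Nor have we shown that the opening quote is exactly monotone in the horizon at a fixed noise level. The best constant in (6) lies between $(\kappa-1)^2/(4\kappa)$ and $\kappa$. Finally, our method needs a single information clock, so it does not cover separate bid and ask experiments or joint uncertainty about slope and intercept.

## References

Backhoff-Veraguas, J., M. Beiglböck, M. Huesmann and S. Källblad, 2020, "Martingale Benamou–Brenier: A Probabilistic Perspective." *Annals of Probability*, 48, 2258–2289.

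Bolton, P. and C. Harris, 2000, "Strategic Experimentation: The Undiscounted Case." In *Incentives, Organization, and Public Economics*, edited by P. Hammond and G. Myles. Oxford University Press.

Glosten, L. and P. Milgrom, 1985, "Bid, Ask and Transaction Prices in a Specialist Market with Heterogeneously Informed Traders." *Journal of Financial Economics*, 14, 71–100.

Grossman, S., R. Kihlstrom and L. Mirman, 1977, "A Bayesian Approach to the Production of Information and Learning by Doing." *Review of Economic Studies*, 44, 533–547.

Hall, R., 1978, "Stochastic Implications of the Life Cycle–Permanent Income Hypothesis: Theory and Evidence." *Journal of Political Economy*, 86, 971–987.

Keller, G. and S. Rady, 1999, "Optimal Experimentation in a Changing Environment." *Review of Economic Studies*, 66, 475–507.

Keller, G. and S. Rady, 2020, "Undiscounted Bandit Games." *Games and Economic Behavior*, 124, 43–61.

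Kyle, A., 1985, "Continuous Auctions and Insider Trading." *Econometrica*, 53, 1315–1335.

Leach, J. C. and A. Madhavan, 1990, "Intertemporal Price Discovery by Market Makers: Active versus Passive Learning." Working Paper 15-90, Rodney L. White Center for Financial Research, University of Pennsylvania.

Luiro, H. and M. Parviainen, 2018, "Regularity for Nonlinear Stochastic Games." *Annales de l'Institut Henri Poincaré C*, 35, 1435–1456.

Moscarini, G. and L. Smith, 2001, "The Optimal Level of Experimentation." *Econometrica*, 69, 1629–1644.

Prescott, E., 1972, "The Multi-Period Control Problem under Uncertainty." *Econometrica*, 40, 1043–1058.

## APPENDIX

**Proof of Lemma 1:** By induction, each $B_j$ is a bounded stopping time. The process $W$ is a Brownian motion in the filtration enlarged by $\theta$. By the strong Markov property, conditionally on $\mathcal F_{B_j}$ the pair $(\theta,\,Y_{B_j+\cdot}-Y_{B_j})$ is distributed as $(\theta,Y)$ under the prior $\nu_{B_j}$. Put

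$$z_j=\psi_0\Big[1-\frac{Y_{B_{j+1}}-Y_{B_j}}{\psi(q_j)}\Big].$$

Given $\theta$ and $\mathcal F_{B_j}$, this variable is normal with mean $\psi_0-\beta\psi(q_j)$ and variance $\sigma^2$. By (4), $\nu_{B_{j+1}}$ is the Bayes update of $\nu_{B_j}$ on $(q_j,z_j)$. Feeding these order flows to a policy proves (i).

For any schedule, the Bellman equation gives

$$J^*_{T+1-j}(\nu_{B_j})\le L(q_j,\nu_{B_j})+E\big[J^*_{T-j}(\nu_{B_{j+1}})\mid\mathcal F_{B_j}\big],$$

where $J_0^*=0$. Taking expectations and summing proves (ii). ∎

**Proof of Lemma 2:** Let $a=t\psi(\bar p)^2$, so that $A_t\le a$. Let $f_\theta$ be the density of $Y_a$ given $\theta$, and $f$ its unconditional density. By optional sampling,

$$E\|\mu_t-\mu_0\|_1\le E\|\nu_a-\mu_0\|_1=\sum_\theta\mu_0(\theta)\int|f_\theta-f|\le\max_{\theta,\theta'}\int|f_\theta-f_{\theta'}|\le C\sqrt a/s.$$

Now let $a=T\psi(\underline p)^2$, so that $A_T\ge a$. The variable $Y_a/a$ estimates $1/\psi(\theta)$ with mean squared error $s^2/a$. Project it onto the range of $1/\psi$ and invert. This gives an $\mathcal F_{A_T}$-measurable price whose mean squared distance from $\theta$ is at most $Cs^2/T$.

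The integrand in (2) lies between two positive multiples of $(p-\theta)^2$. Since $p_T$ minimizes $L(\cdot,\mu_T)$, the remaining two bounds follow. ∎

**Proof of Theorem 1:** Let $F(v)=E\,H(\nu_{vs^2})$. By (4) and Brownian scaling, $F$ does not depend on $s$. It is continuous by bounded convergence.

The process $H(\nu_a)=1/b(\nu_a)$ is a submartingale, so $F$ is nondecreasing. For $a>0$, $b(\nu_a)$ is a strictly increasing function of $Y_a$ and so is not constant. Jensen's inequality then gives $F(v)>F(0)$ for $v>0$. Choose $v_1\in(0,c]$ such that $\eta=F(c\ell^2)-F(v_1h^2)>0$.

Passive quotes lie in $[\ell,h]$, so $t\ell^2\le A_t\le th^2$. By optional sampling, $E[p_T-p_t]\ge\eta$ for $0\le t\le v_1s^2$. Each of these rounds contributes at least $\eta^2$ to $\Pi$. Hence $\Pi\ge\eta^2v_1s^2$. ∎

**Proof of Lemma 3:** Realize the policy as in Lemma 1 and put $\tau=A_T$. Let $N(a)$ be a right-continuous version of $E[L(p_T,\nu_\tau)\mid\mathcal F_a]$, and set

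$$r(a,p)=\frac{L(p,\nu_{a\wedge\tau})-N(a)}{\psi(p)^2},\qquad\lambda(a)=\min_{p\in I}r(a,p).$$

For each $p$, $r(\cdot,p)$ is a bounded martingale that is constant after $\tau$. Because $p_T$ is myopic, $r(\tau,p)\ge0$, with equality at $p=p_T$. Thus $\lambda$ is a bounded, nonnegative, right-continuous supermartingale that vanishes for $a\ge\tau$. Also $r(A_t,\cdot)=r_t$. Writing $\Delta A_t=A_{t+1}-A_t$, the definition of $g_t$ gives

$$J=(T+1)N(0)+E\sum_{t=0}^T\lambda(A_t)\Delta A_t+E\sum_{t=0}^Tg_t. \tag{7}$$

Define a second schedule by letting $q_j$ be the smallest minimizer of $r(B_j,\cdot)$. This choice is $\mathcal F_{B_j\wedge\tau}$-measurable. Since $L$ is linear in the belief, $E\,L(q_j,\nu_{B_j})=E\,L(q_j,\nu_{B_j\wedge\tau})$. Lemma 1(ii) now gives

$$J^*\le(T+1)N(0)+E\sum_{j=0}^T\lambda(B_j)\Delta B_j. \tag{8}$$

In any schedule, $\Delta B_j$ is $\mathcal F_{B_j}$-measurable, and $B_j+u\Delta B_j$ is a stopping time for each $u\in[0,1]$. Apply optional sampling and integrate over $u$ to obtain

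$$E[\lambda(B_{j+1})\Delta B_j]\le E\int_{B_j}^{B_{j+1}}\lambda(a)\,da\le E[\lambda(B_j)\Delta B_j].$$

Use the left inequality for the second schedule and the right inequality for the original one. Since $\lambda\ge0$ and $\lambda$ vanishes after $A_T$,

$$E\sum_{j=0}^T\lambda(B_{j+1})\Delta B_j\le E\int_0^\infty\lambda(a)\,da\le E\sum_{t=0}^T\lambda(A_t)\Delta A_t.$$

Combining this with (7) and (8) yields

$$E\sum_{t=0}^Tg_t\le J-J^*+E\sum_{j=0}^T\big(\lambda(B_j)-\lambda(B_{j+1})\big)\Delta B_j. \tag{9}$$

Each decrement $\lambda(B_j)-\lambda(B_{j+1})$ has nonnegative expectation given $\mathcal F_{B_j}$, and $\Delta B_j\le\psi(\bar p)^2$. By telescoping, the last term is at most $\psi(\bar p)^2\lambda_0$. ∎

**Proof of Theorem 2:** Keep the preceding notation, and let $M(a)=E[p_T\mid\mathcal F_a]\in[\ell,h]$. By (3), $L(p_T,\nu_\tau)=m(\nu_\tau)-p_T$. Hence $N(a)=m(\nu_{a\wedge\tau})-M(a)$, and

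$$r(a,p)=b(\nu_{a\wedge\tau})-\frac2p+\frac{M(a)}{p^2}=b(\nu_{a\wedge\tau})-\frac1{M(a)}+\frac{(p-M(a))^2}{p^2M(a)}.$$

It follows that

$$\lambda(a)=b(\nu_{a\wedge\tau})-\frac1{M(a)},\qquad q_j=M(B_j),\qquad g_t=\frac{(p_t-M_t)^2}{M_t}.$$

Put $q_{T+1}=M(B_{T+1})$. Both $q_j$ and $b(\nu_{B_j\wedge\tau})$ are martingales in $j$. The last term of (9) therefore equals

$$\sum_{j=0}^TE\Big[\frac{q_j^2}{q_{j+1}}-q_j\Big]=\sum_{j=0}^TE\Big[\frac{(q_{j+1}-q_j)^2}{q_{j+1}}\Big]\le\frac{\mathrm{Var}(q_{T+1})}{\ell}\le\frac{\mathrm{Var}(p_T)}{\ell}.$$

Since $\Pi\le h\,E\sum_tg_t$, this proves (5). Inequality (6) follows because $p_T\in[\ell,h]$.

For the last statement, take $T=1$ and the prior on $\{\ell,h\}$ with $\mu_0(\ell)=\ell/(\ell+h)$. Let $s\to0$. Comparing an optimal policy with the passive one and using Lemma 2 gives $L(p_0,\mu_0)\le L(H(\mu_0),\mu_0)+Cs^2$. Thus $p_0\to H(\mu_0)$. Lemma 2 also gives $p_1\to\theta$ in mean square. Hence

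$$\frac{\Pi}{\mathrm{Var}(p_1)}\to\frac{(m(\mu_0)-H(\mu_0))^2}{\mathrm{Var}(\theta)}=\frac{(h-\ell)^2}{4h\ell}=\frac{(\kappa-1)^2}{4\kappa}.\qquad∎$$

**Proof of Theorem 3:**

*Step 1: The value of a round.* Let $V_n(\mu)=n\,m(\mu)-J_n^*(\mu)$. This function is convex, being a supremum of linear functions of $\mu$. It satisfies $V_0=0$ and

$$V_n(\mu)=\max_{p\in I}\big\{2p-b(\mu)p^2+E_\mu V_{n-1}(\nu_{p^2})\big\}. \tag{10}$$

Put $D_n=V_n-V_{n-1}$, so that $D_1=H$.

Take an optimal policy with $n=T+1$ rounds. Its last round contributes $E[p_T]$ to $V_n$. Deleting that round gives a feasible plan for $n-1$ rounds. Repeating its quote gives a feasible plan for $n+1$ rounds and adds $E[p_T]$ to the value. Hence

$$D_n(\mu_0)\le E[p_T]\le D_{n+1}(\mu_0). \tag{11}$$

Also $E[p_T]=m(\mu_0)-E\,L(p_T,\mu_T)$. With Lemma 2 this proves (i). It shows too that $H\le D_n\le m$ for all $n\ge1$, and that

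$$m-D_{n+1}\le Cs^2/(n-1)\qquad(n\ge2). \tag{12}$$

*Step 2: The value of precision.* Define

$$G_n(y;\mu)=b(\mu)y+V_n(\mu)-E_\mu V_n(\nu_y).$$

Then (10) reads

$$D_n(\mu)=\max_{p\in I}\{2p-G_{n-1}(p^2;\mu)\}. \tag{13}$$

By convexity, the expectation in (10) is nondecreasing in $p$. Every maximizer is therefore at least $H(\mu)\ge\ell$, as in LM's Theorem 3. Let $\hat p=\hat p_n(\mu)$ be the largest maximizer.

Let $0\le e\le\ell^2-\underline p^2$. At the belief $\nu_e$ the quote $\sqrt{\hat p^2-e}$ is feasible, and it brings the clock to $\hat p^2$. Comparing with (10) gives

$$G_n(e;\mu)\le2\hat p-2\sqrt{\hat p^2-e}\le e/\hat p+Ce^2.$$

By the Markov property, for $n\ge1$,

$$G_n(y+e;\mu)-G_n(y;\mu)=E_\mu G_n(e;\nu_y)\le e\,E_\mu[1/\hat p_n(\nu_y)]+Ce^2. \tag{14}$$

Suppose $n\ge2$ and the optimal opening quote satisfies $p_0<\bar p$. Compare $p_0$ with $\sqrt{p_0^2+e}$ in (13), use (14), and let $e\downarrow0$. This gives

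$$1/p_0\le E[1/\hat p_{n-1}(\mu_1)]\le E[1/p_1].$$

The same inequality is immediate if $p_0=\bar p$. Continuations of an optimal policy are almost surely optimal, so iteration gives

$$1/p_0\le E[1/p_t]\qquad\text{for all }t\le T. \tag{15}$$

*Step 3: Flat sequences.* Consider a sequence of problems $(s,n,\mu)$ with $s\to\infty$. For $R>0$, let $U(R)$ be the set of pairs $(n',\mu')$ with

$$n'\ge1,\qquad|n'-n|\le R,\qquad\exp(-R/s)\,\mu\le\mu'\le\exp(R/s)\,\mu.$$

Call the sequence *flat at level $d$* if $\sup_{U(R)}|D_{n'}(\mu')-d|\to0$ for every $R$. In that case $d\in[\ell,h]$, and any sequence selected from the sets $U(R)$, with $R$ fixed, is also flat at level $d$.

By (4), for fixed $\bar a$ and $s\ge1$,

$$s\sup_{a\le\bar a}\ \max_{\theta:\,\mu(\theta)>0}\Big|\log\frac{\nu_a(\theta)}{\mu(\theta)}\Big|\le C\Big(\bar a+\sup_{a\le\bar a}|W_a|\Big). \tag{16}$$

The left side is therefore bounded in probability.

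We claim that *along a sequence that is flat at level $d$, optimal opening quotes converge to $d$.*

Fix an integer $K\ge1$. By (11), $D_{n-t}(\mu_t)\le M_t\le D_{n-t+1}(\mu_t)$. Flatness and (16) then give $E|M_t-d|\to0$, uniformly in $t\le\min(K,T)$. By (6), some such $t$ has $E(p_t-M_t)^2\le C/K$; if $T\le K$, take $t=T$. Inequality (15) now gives

$$1/p_0\le1/d+C/\sqrt K+o(1).$$

Since $K$ is arbitrary, $\limsup1/p_0\le1/d$.

When $n=1$ we have $p_0=D_1(\mu)$ and the claim is immediate, so assume $n\ge2$. Fix an integer $j$ with $jd^2\ge\bar p^2$, and write $G=G_{n-1}(\cdot\,;\mu)$. The bound just proved applies to every sequence selected from $U(R)$. Together with (16), it yields

$$\sup_{y\le jd^2}E_\mu[1/\hat p_{n-1}(\nu_y)]\le1/d+o(1).$$

Sum (14) over a partition of $[p_0^2,jd^2]$ and let the mesh tend to zero. We obtain

$$G(jd^2)-G(p_0^2)\le(jd^2-p_0^2)/d+o(1).$$

Quoting $d$ for $j$ rounds and then continuing optimally shows that $V_{n-1+j}(\mu)\ge2jd+V_{n-1}(\mu)-G(jd^2)$. Hence

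$$G(jd^2)\ge2jd-\sum_{i=0}^{j-1}D_{n+i}(\mu)=jd+o(1).$$

The last two displays give $G(p_0^2)\ge p_0^2/d+o(1)$. By (13),

$$d+o(1)=D_n(\mu)=2p_0-G(p_0^2)\le d-\frac{(p_0-d)^2}{d}+o(1).$$

This proves the claim.

*Step 4: Part (ii).* Take any sequence of priors, with $s\to\infty$ and $T/s^2\to\infty$. Every subsequence has a further subsequence along which $m(\mu_0)$ converges to some $d$. By (12), that subsequence is flat at level $d$. Step 3 gives $p_0\to d$ along it, which proves (ii).

*Step 5: Part (iii).* Degenerate priors are trivial. Otherwise let $\Delta=1/\ell-1/h$, and describe the belief by

$$\xi=\frac s\Delta\log\frac{\mu(\ell)}{\mu(h)}.$$

By (4), a quote $q$ changes $\xi$ by $qZ\pm q^2\Delta/(2s)$, where $Z$ is standard normal and the sign depends on $\theta$. The law of this change is within $C/s$ of the law of $qZ$ in total variation. Subtracting consecutive instances of (10) therefore gives, for $n\ge2$,

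$$\min_{q\in I}E\,D_{n-1}(\xi+qZ)-\frac Cs\ \le\ D_n(\xi)\ \le\ \max_{q\in I}E\,D_{n-1}(\xi+qZ)+\frac Cs. \tag{17}$$

We derive continuity from (17) by a coupling argument of the kind used by Luiro and Parviainen (2018). Fix $\eta>0$ and put

$$S_s=\sup_{n\ge1,\ \xi,\ \xi'}\big\{D_n(\xi)-D_n(\xi')-\eta|\xi-\xi'|^{1/2}\big\}\in[0,h].$$

Let $S=\limsup_{s\to\infty}S_s$, and work along a sequence on which $S_s\to S$. Choose $(n,\xi,\xi')$ within $1/s$ of the supremum. Then $u=\xi-\xi'$ is bounded. The function $D_1$ is Lipschitz in $\xi$ with constant $C/s$, so if $n=1$ infinitely often, then $S=0$.

Otherwise, let $q$ attain the maximum in (17) at $\xi$, and let $q'$ attain the minimum at $\xi'$. For any coupling of standard normal variables $Z$ and $Z'$, put $X=u+qZ-q'Z'$. The definition of $S_s$ gives

$$D_n(\xi)-D_n(\xi')\le S_sP(X\ne0)+\eta E|X|^{1/2}+C/s.$$

By the choice of $(n,\xi,\xi')$,

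$$S_sP(X=0)\le\eta\big(E|X|^{1/2}-|u|^{1/2}\big)+C/s. \tag{18}$$

Pass to a subsequence on which $(u,q,q')$ converges.

First take $Z$ and $Z'$ independent. We have $E|1+\varepsilon Z|^{1/2}=1-\varepsilon^2/8+o(\varepsilon^2)$ as $\varepsilon\to0$. So there is $R_0$, depending only on $I$, such that the right side of (18) has a negative limit if $\lim|u|>R_0$. The left side is zero, so $\lim|u|\le R_0$.

Next take a maximal coupling of $u+qZ$ and $q'Z'$. Since $|u|\le R_0+1$ eventually and $q,q'\in I$, we have $P(X=0)\ge c_0>0$, where $c_0$ depends only on $I$. Also $E|X|^{1/2}-|u|^{1/2}\le E|X-u|^{1/2}\le C$. Thus (18) gives $S\le C\eta/c_0$.

Letting $\eta\downarrow0$, we conclude that for every $R$,

$$\sup_{n\ge1}\ \sup_{|\xi-\xi'|\le R}|D_n(\xi)-D_n(\xi')|\to0\qquad\text{as }s\to\infty.$$

By (17), $\sup_{n,\xi}|D_{n+1}(\xi)-D_n(\xi)|\to0$ as well. Every sequence with $s\to\infty$ and $D_n(\mu)\to d$ is therefore flat at level $d$. Along such a sequence, $p_0\to d$ by Step 3 and $E[p_T]\to d$ by (11).

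Passing to subsequences shows that $|p_0-E[p_T]|\to0$, uniformly over priors, horizons and optimal policies. Applying this to the continuation problem at round $t$ proves (iii). ∎

**Proof of Theorem 4:** If $\psi$ is affine, then $\psi(p)=\alpha(p-p^\circ)$ with $\alpha>0$ and $p^\circ<\underline p$. Measure prices from $p^\circ$ and absorb $\alpha$ into $\beta$. This leaves profit and $\Pi$ unchanged, so Theorem 2 gives the first assertion.

For the rest, fix a prior and a long and noisy sequence. Take $K\to\infty$ with $K/s^2\to0$, and write $m=m(\mu_0)$. Lemma 2 gives

$$\max_{t<K}E|M_t-m|\le E|p_T-\theta|+C\sqrt K/s\to0. \tag{19}$$

Let $\bar r(p)=L(p,\mu_0)/\psi(p)^2$, and let $Q$ be its compact set of minimizers on $I$. We have

$$\bar r(p_t)-\min\bar r\le g_t/\psi(p_t)^2+2\|r_t-\bar r\|_\infty.$$

For optimal policies, Lemmas 2 and 3 therefore give

$$\frac1K\sum_{t<K}E\big[\bar r(p_t)-\min\bar r\big]\le C\Big(\frac1K+\frac{\sqrt K}s+\frac{s^2}T\Big)\to0.$$

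By continuity of $\bar r$ and compactness of $I$,

$$\frac1K\sum_{t<K}E\,\mathrm{dist}(p_t,Q)\to0. \tag{20}$$

If $m\notin Q$, then (19) and (20) imply $\liminf\Pi/K>0$, so $\Pi\to\infty$.

Differentiation gives

$$\bar r'(p)=\frac{2\psi'(p)}{\psi(p)^3}(p-m)-\frac1{\psi(p)^2}\,E\Big[\frac{\psi(\theta)-\psi(p)-\psi'(p)(\theta-p)}{\psi(\theta)}\Big]. \tag{21}$$

(i) If $\psi$ is not affine, choose a nondegenerate two-point prior inside an interval on which $\psi''$ has a constant nonzero sign. By (21), $\bar r'(m)\ne0$. Since $m$ is interior, $m\notin Q$.

(ii) If $\psi''>0$ on $I$, then (21) is negative for all $p\le m$, so $\min Q>m$. If $\psi''<0$ on $I$, it is positive for all $p\ge m$, so $\max Q<m$. Now apply (19) and (20).

(iii) Passive quotes satisfy $L(p_t,\mu_0)-\min_pL(p,\mu_0)\le C\|\mu_t-\mu_0\|_1$. So (20) holds with $Q$ replaced by the set of minimizers of $L(\cdot,\mu_0)$. It suffices to find a two-point prior with $\partial_pL(m,\mu_0)\ne0$.

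Suppose there is none. We have $\partial_pL(p,\mu)=E_\mu\phi_p(\theta)$, where

$$\phi_p(\theta)=\frac{\psi(p)+(p-\theta)\psi'(p)}{\psi(\theta)}-1.$$

For each interior $p$, the function $\phi_p$ then has mean zero under every two-point prior with mean $p$. This forces $\phi_p(\theta)=c_p(\theta-p)$ for some constant $c_p$. That is,

$$\psi(\theta)\,[1+c_p(\theta-p)]=\psi(p)+(p-\theta)\psi'(p).$$

Thus $\psi$ agrees with a nonconstant ratio of affine functions, whose unique zero is $\zeta=p+\psi(p)/\psi'(p)$. This rational function is determined by $\psi$, so $\zeta$ does not depend on $p$. Solving $\psi'(p)/\psi(p)=1/(\zeta-p)$ shows that $\psi(p)$ is proportional to $1/(\zeta-p)$. That function has no zero, a contradiction. ∎
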